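\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\HH}{{\bf H}}
\newcommand{\II}{{\bf I}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cH}{{\cal H}}

\begin{document}
\title{On Detecting Some Defective Items\\ in a Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group test reports whether a subset of $n$ items contains one of $d$ defective items. Suppose that any $\ell$ defective items will do, and that the tests are chosen deterministically in $r$ rounds. We ask how many tests are saved by knowing $d$.

When $d$ is known, exactly or up to a constant factor, we prove that for every fixed $r$ and all $4\ell\le d\le n/2$ the optimal number of tests is
$$\Theta\big(d\log(1+m/d)\big),\qquad\mbox{where } m=\ell^{1-1/r}n^{1/r}.$$
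Thus $r$ rounds on $n$ items cost as much as one round on $m$ items, and knowing $d$ saves more than a constant factor exactly when $d=o(m)$. With unlimited rounds we prove a lower bound of $(1-o(1))\ell\log(n/\ell)$ as $n/\ell\to\infty$. This closes a gap left by Bshouty and Haddad-Zaknoon.

When $d$ is unknown and $r\ge2$ and $\ell$ are fixed, we prove that the optimal number of tests is $r\big(\binom{\ell+r-2}{r-1}n\big)^{1/r}+O(\log n)$. This answers a question of Gerbner and Vizer.
\end{abstract}

\section{Introduction}
In group testing, a set $X=[n]$ of items contains a hidden set $I$ of $d$ \emph{defective} items. A \emph{test} is a set $Q\subseteq X$. It is \emph{positive} if it meets $I$ and \emph{negative} if it does not. An \emph{$r$-round} algorithm submits $r$ batches of tests, and sees the answers to each batch before choosing the next. It is \emph{non-adaptive} if $r=1$ and \emph{adaptive} if $r$ is unlimited. All algorithms here are deterministic, and we count their total number of tests in the worst case.

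Bshouty and Haddad-Zaknoon~\cite{BH} studied the task of detecting any $\ell$ of the defective items, with and without an estimate of $d$. For non-adaptive algorithms the estimate lowers the number of tests from $\Theta(n)$ to $\Theta(d\log(n/d))$. Their adaptive algorithm, on the other hand, makes no use of it. This suggests the question of this paper: \emph{what is an estimate of $d$ worth to an algorithm that has $r$ rounds?}

We assume throughout that $4\ell\le d\le n/2$. Our upper bounds for known $d$ use only a number $D$ with $d/4\le D\le4d$. Our lower bounds hold even if $d$ is known exactly.

\subsection{Detecting $\ell$ Defective Items in $r$ Rounds}
Put
$$q=(n/\ell)^{1/r},\qquad m=\ell q,\qquad \tau=\left(\binom{\ell+r-2}{r-1}n\right)^{1/r}.$$
Table~\ref{tab} lists the bounds. In (3) and (4), $r\ge2$ and $\ell$ are fixed. All the other implied constants in the table are absolute.

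\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}\hline
Rounds&$d$&Upper bound&Lower bound\\\hline
any&known&(1) $\ell\log\frac n\ell+3\ell$ \cite{BH}&(2) $\ell\log\frac n\ell-\ell\log\log\frac n\ell-\ell$\\\hline
$r$&unknown&(3) $r\tau+O(\log n)$&(4) $r\tau-O(1)$\\\hline
$r$&known, $\ge m$&(5) $r\lceil m\rceil$ \cite{GV}&(6) $\Omega(m)$\\\hline
$r$&known, $\le m$&(7) $O(\ell\log\frac n\ell+d\log\frac{2rm}d)$&(8) $\Omega(\ell\log\frac n\ell+d+\frac{d\log(2m/d)}{\log 2r})$\\\hline
\end{tabular}
\medskip
\caption{The number of tests for detecting $\ell$ defective items.}\label{tab}
\end{table}

Since $\ell\log(n/\ell)=r\ell\log(m/\ell)$, the bounds (5)--(8) give $\Theta(d\log(1+m/d))$ for every fixed $r$, uniformly in $n$, $d$ and $\ell$. For growing $r$ we leave a gap of $O(\log r)$ between (7) and (8), and of $O(r)$ between (5) and (6).

\begin{itemize}
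\item In (2), the previous lower bound was $\Omega(\ell\log(n/d)+\log n)$~\cite{BH}. We remove the dependence on $d$ by running the algorithm on sets with fewer defective items than it was promised.

\item In (3) and (4), the algorithm holds $\ell$ positive sets and refines them at different speeds. If a quickly refined set contains many defective items, the whole search moves into it. If it contains few, cheap auxiliary tests finish it. Balancing the speeds produces the binomial coefficient, and an adversary shows that this balance is optimal. The same adversary gives (6).

\item In (7), every round either shrinks the search space by a large factor or discards many defective items. The estimate of $d$ limits how often the second outcome occurs.

\item In (8), which is the main difficulty, there are more tests than defective items. The adversary therefore cannot reserve an item for each positive test. It keeps a well-spread distribution on small sets that explain the answers. When a round reveals too much about an item, the adversary divides the tests of that item among several replacements.
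\end{itemize}

\subsection{Known Results}
For unknown $d$ and $\ell=1$, Katona~\cite{K} settled the non-adaptive, two-round and adaptive cases. Gerbner and Vizer~\cite{GV} proved that $rn^{1/r}+O(1)$ is the answer for every fixed $r$. For general $\ell$ their bounds are $r(\ell n)^{1/r}-O(r\ell)$ and $r\lceil(\ell^{r-1}n)^{1/r}\rceil$, and they asked for the correct coefficient of $n^{1/r}$. By (3) and (4) it lies strictly between the two when $r\ge3$ and $\ell\ge2$. Their closing remarks also mention, without results, that one could assume information about $d$. Assadi, Chakrabarty and Khanna~\cite{ACK} gave a related adversary for many simultaneous searches, again with no bound on the number of defective items.

For known $d$, the adaptive case was studied in~\cite{ADL,BH} and the non-adaptive case in~\cite{BH}. We know of no earlier bound that uses both $d$ and a limit $r\ge2$ on the rounds, apart from algorithms that detect all the defective items. Those need $\Theta(d\log(n/d))$ tests, and two rounds suffice~\cite{DGV}. Bshouty~\cite{B} settled the randomized non-adaptive problem for unknown $d$, and a two-round model with random defective items appears in~\cite{NK}.

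\subsection{Applications}
When each round is a slow laboratory run, the bounds tell us what another run saves. For fixed $r\ge2$ and $\epsilon>0$, and $d\le n^{1/r-\epsilon}$, detecting one defective item takes $\Omega(d\log n)$ tests. Up to a constant factor, this is the cost of detecting all of them. On the other hand, $\lceil d/\ell\rceil$ rounds always suffice for the adaptive optimum $O(\ell\log(n/\ell))$. This follows from (7) if $d/\ell\le\log(n/\ell)$, and otherwise from (5) with $\lfloor\log(n/\ell)\rfloor$ rounds.

\section{Definitions and Preliminary Results}
Logarithms are in base $2$. Tests made separately are regarded as distinct, even if they are equal as sets. An item is \emph{alive} if it lies in no negative test. If the answers ever contradict $|I|=d$, we let the algorithm stop and output arbitrary $\ell$ items.

\begin{lemma}\label{pad}
Consider an algorithm that is correct when $|I|=d$, and a run that ends with more than $d$ alive items. Every set $J$ with $|J|\le d$ that is consistent with the answers contains the output.
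\end{lemma}
\begin{proof}
If an output item $x$ is not in $J$, extend $J$ to $d$ alive items other than $x$. This set gives the same answers, and the algorithm fails on it.\qed
\end{proof}

Our adversaries keep two sets, initially $A=X$ and $F=\emptyset$. On receiving a batch, the adversary may \emph{concede} items of $A$ by adding them to $F$, and may then shrink $A$. It answers a test positively if and only if the test meets the updated $A\cup F$. So the items of $A\cup F$ are always alive. A positive test that is disjoint from $F$ is \emph{pending}.

For a family $\cU$ of tests, let $N(\cU)=A\cap\bigcup\cU$. A family is \emph{$s$-expanding in $A$} if $|N(\cU)|\ge s|\cU|$ for all its subfamilies $\cU$. By Hall's theorem, its tests then contain pairwise disjoint subsets of $A$ of size $\lfloor s\rfloor$, which we call \emph{blocks}. The next lemma is a variant of~\cite[Claim~9]{GV}.

\begin{lemma}\label{prune}
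Let $\theta>0$, and let $\cU\subseteq\cF$ maximize $\theta|\cU|-|N(\cU)|$. Then $|N(\cU)|\le\theta|\cF|$, and $\cF\setminus\cU$ is $\theta$-expanding in $A\setminus N(\cU)$.
\end{lemma}
\begin{proof}
Compare $\cU$ with the empty family and with the families that contain $\cU$.\qed
\end{proof}

Our algorithms use a standard hashing argument. We do not consider the time needed to construct the tests.

\begin{lemma}\label{hash}
Let $Y\subseteq X$ be divided into $c$ cells, and let $\kappa$ be a positive integer. There are $O(\log(2+c/\kappa))$ partitions of $Y$, each into $O(\kappa)$ parts of size at most $\lceil|Y|/\kappa\rceil$, with the following property. When all the parts are tested, either some partition has at least $\kappa$ positive parts (an \emph{overflow}), or the alive items of $Y$ lie in fewer than $2\kappa$ cells.
\end{lemma}
\begin{proof}
Map the cells to $[8\kappa]$ at random. A given set of $2\kappa$ cells receives fewer than $\kappa$ values with probability at most $\binom{2\kappa}{\kappa}8^{-\kappa}\le2^{-\kappa}$. By the union bound, there are $O(\log(2+c/\kappa))$ maps such that every $2\kappa$ cells receive at least $\kappa$ values under one of them. Each map partitions $Y$, and cutting the large parts gives at most $9\kappa$ parts of the required size. A part that contains an alive item is positive.\qed
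\end{proof}

\begin{lemma}\label{last}
If $Y$ is known to contain between $4\ell$ and $\bar d$ defective items, then $O(\bar d\log(2+|Y|/\bar d))$ non-adaptive tests detect $\ell$ of them.
\end{lemma}
\begin{proof}
If $|Y|\le64\bar d$, test every item. Otherwise we use~\cite[Theorem~8]{BH}. For $D\ge8\ell$, it gives $O(D\log(|Y|/D))$ non-adaptive tests that detect $\ell$ defective items whenever their number is in $[D/4,4D]$. That algorithm reports an item only if it is the sole alive item of a positive test, so its reports are correct for every $D$. Run it in parallel for all powers of two $D\in[8\ell,4\bar d]$.\qed
\end{proof}

\section{Adaptive and $d$ Known}
The upper bound (1) is~\cite[Theorem~1]{BH}. The following theorem gives (2).

\begin{theorem}\label{ad}
Any adaptive algorithm that knows $d$ and detects $\ell$ defective items makes at least $\ell\log(n/\ell)-\ell\log\log(n/\ell)-\ell=\Omega(\ell\log(n/\ell))$ tests.
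\end{theorem}
\begin{proof}
Suppose it makes at most $T$ tests, and let $w=\min(d,2T)$. Run it on all the $w$-subsets of $X$. At least a $2^{-T}$ fraction of them give the same answers. We claim that all of these contain the output. This is clear if $w=d$. If $w=2T$, the number $y$ of alive items satisfies $(y/n)^w\ge2^{-T}$. Hence $y\ge n/\sqrt2>d$, and Lemma~\ref{pad} applies.

At most a $(w/n)^\ell$ fraction of the $w$-subsets contain a given $\ell$-set. Therefore $T\ge\ell\log(n/(2T))$. Either $T>\ell\log(n/\ell)$, or substituting $T\le\ell\log(n/\ell)$ on the right gives the bound.\qed
\end{proof}

\section{$r$ Rounds and $d$ Unknown or Large}
Both bounds in this section depend on the numbers $b(i,h)=\binom{h+i-1}{i}$. They satisfy $\tau^r=b(r-1,\ell)n$, $b(0,h)=1$ and
\begin{equation}\label{pascal}
b(i,h)=\sum_{j=1}^hb(i-1,h-j+1).
\end{equation}
We begin with the algorithm, which gives (3).

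\begin{theorem}\label{unkU}
There is an $r$-round algorithm that, without knowing $d$, detects $\ell$ defective items and makes $r\tau+O(r\ell^2\log n)$ tests.
\end{theorem}
\begin{proof}
The case $r=1$ is trivial. To \emph{probe} a set $B$ at scale $\theta$, split it into at most $(|B|-1)/\theta+1$ pieces of size at most $\lceil\theta\rceil$ and test them. In the same round, make the $O(\ell\log n)$ tests of Lemma~\ref{hash} on $B$, with singleton cells and $\kappa=\ell$.

Without an overflow, $B$ has fewer than $2\ell$ alive items. With an overflow, for any $h\le\ell$ we obtain $h$ disjoint positive subsets of $B$ of total size at most $h\lceil\theta\rceil$. Indeed, if $h$ pieces are positive, take them. Otherwise intersect $h$ disjoint positive parts with the union of the positive pieces.

Let $s(i,h)=\tau^i/b(i,h)$. When $i<r$ rounds remain, the algorithm holds disjoint sets $L,B_1,\ldots,B_h$. The set $L$ contains at least $\ell-h$ defective items. The sets $B_j$ are positive, are sorted by increasing size, and satisfy
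$$\sum_{j=1}^h(|B_j|-1)\le h\,s(i,h).$$
In the first round, probe $X$ at scale $s(r-1,\ell)=n/\tau$. An overflow gives this state with $h=\ell$. Otherwise put all the alive items in $L$ and set $h=0$.

When $i\ge2$ rounds remain, probe each $B_j$ at scale $\theta_j=s(i-1,h-j+1)$. The scales are nondecreasing in $j$. By Chebyshev's sum inequality and (\ref{pascal}), the number of pieces is at most
$$h+s(i,h)\sum_{j=1}^h\frac1{\theta_j}=h+\tau.$$
Let $B_j$ be the first set with an overflow, with $j=h+1$ if there is none. Move the alive items of $B_1,\ldots,B_{j-1}$ to $L$, and continue with $h-j+1$ positive subsets of $B_j$. This restores the invariant.

In the last round, test all the items of $L$ and of the sets $B_j$. There are at most $2\ell^2+\ell+\tau$ of them.\qed
\end{proof}

If there are fewer than $\ell$ defective items, the first probe has no overflow and all of them are found. So the algorithm also solves the version of the problem in~\cite{GV}. We turn to the lower bound.

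\begin{theorem}\label{unkL}
Any $r$-round algorithm that knows $d$ and detects $\ell$ defective items makes at least
$\min\{d,\ r\tau(1-d/n)^{1/r}-r(\ell+2)\}$ tests.
\end{theorem}
\begin{proof}
Suppose it makes at most $T$ tests, where $T$ is smaller than this, and let $t_1,\ldots,t_r$ be the batch sizes. The adversary keeps numbers $s$ and $h\ge1$ such that $|F|\le\ell-h$ and the pending tests are $s$-expanding in $A$. In the first round it applies Lemma~\ref{prune} with $\theta=s_1:=(n-d)/(t_1+\ell+r)$, deletes $N(\cU)$ from $A$, and sets $s=s_1$ and $h=\ell$.

Consider a later batch of $t$ tests, with $i$ rounds remaining including this one. For $j\le h$ put
$$\theta_j=\frac{s\,b(i,h)}{(t+h+1)\,b(i-1,h-j+1)}.$$
These numbers are nondecreasing, and $\sum_{j\le h}(s/\theta_j-1)=t+1$ by (\ref{pascal}). Let $p\ge1$ be the last index with $\theta_p\le s$. For $j\le p$, apply Lemma~\ref{prune} with $\theta_j$ to the pending and the new tests together. Call the resulting family $\cU_j$, let $\cU_0=\emptyset$, and put $f_j=|N(\cU_j)|$.

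We claim that $f_j<js$ for some $1\le j\le p$. By the choice of $\cU_j$,
$$|\cU_j|-|\cU_{j-1}|\ge(f_j-f_{j-1})/\theta_j.$$
By expansion, $|\cU_p|\le t+f_p/s$. If the claim fails, summation by parts gives
$$t\ge\sum_{j<p}f_j\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)+f_p\Big(\frac1{\theta_p}-\frac1s\Big)\ge\sum_{j\le p}\Big(\frac s{\theta_j}-1\Big)\ge t+1,$$
which is impossible.

For such a $j$, the family $\cU_j$ contains at most $j-1$ pending tests. The adversary concedes one item from each, deletes $N(\cU_j)$ from $A$, and replaces $(s,h)$ by $(\theta_j,h-j+1)$. This keeps the invariant. As $i$ drops by one, the quantity $s\,b(i,h)$ is divided by $t+h+1$.

The chosen indices $j$ sum to at most $\ell+r-2$, and $s$ never increases. So at most $(t_1+\ell+r-2)s_1<n-d$ items are ever deleted. By the AM--GM inequality, at the end
$$s\ge\frac{(n-d)\,b(r-1,\ell)}{(t_1+\ell+r)\prod_{i\ge2}(t_i+\ell+1)}\ge\frac{\tau^r(1-d/n)}{(T/r+\ell+2)^r}>1.$$
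Some output item $x$ is not in $F$. Add to $F$ one item of $A\setminus\{x\}$ from each pending test. This gives a consistent set of size at most $T<d$ that avoids $x$, contrary to Lemma~\ref{pad}.\qed
\end{proof}

Taking $d=\lceil r\tau\rceil$ gives (4). The next corollary gives (6) and the middle term of~(8).

\begin{corollary}\label{cor}
Any such algorithm makes $\Omega(\min(d,m))$ tests.
\end{corollary}
\begin{proof}
Since $b(r-1,\ell)\ge\ell^{r-1}/(r-1)!$, we have $r\tau\ge m$. So Theorem~\ref{unkL} gives $\min(d,m/2-3r\ell)$, which suffices if $q\ge12r$. If $q<12r$, then $q=O(1+r\log q)=O(\log(n/\ell))$, and Theorem~\ref{ad} gives $\Omega(m)$.\qed
\end{proof}

\section{$r$ Rounds and $d$ Known}
It remains to treat the range in which the estimate helps. The following algorithm gives (7).

\begin{theorem}\label{knU}
There is an $r$-round algorithm that, given $D$ with $d/4\le D\le4d$, detects $\ell$ defective items and makes $O(\ell\log(n/\ell)+d\log(2+rm/d))$ tests.
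\end{theorem}
\begin{proof}
Lemma~\ref{last} handles $r=1$. If $r>\log(n/\ell)$, it is enough to use $\lfloor\log(n/\ell)\rfloor$ rounds. So assume $r\ge2$ and $q\ge2$. Let $h=4\ell$ and $\bar d=4D$. Let $\kappa$ be the least number of the form $2^ih$ with $\kappa\ge8h+8\bar d/r$. Put $g=\max(2,\lceil8hq/\kappa\rceil)$ and $c=\kappa g^2$.

The algorithm keeps a set $Y$ with at least $h$ defective items, initially $X$. In each of the first $r-1$ rounds it divides $Y$ into $c$ cells of size at most $\lceil|Y|/c\rceil$. It then makes the tests of Lemma~\ref{hash} for all the parameters $h,2h,4h,\ldots,\kappa$. These are $O(\kappa\log g)$ tests. There are two cases.
\begin{enumerate}
\item There is an overflow at $\kappa$. Keep $h$ of its positive parts. They contain at most $h\lceil|Y|/\kappa\rceil$ items, and at least $\kappa/2$ defective items are discarded.
\item Otherwise, let $\kappa'$ be the least parameter without an overflow. The alive items of $Y$ lie in fewer than $2\kappa'$ cells. If $\kappa'=h$, keep them all. If not, the overflow at $\kappa'/2$ gives $\kappa'/2$ disjoint positive sets of alive items, and we keep the $h$ smallest. At most $4h\lceil|Y|/c\rceil$ items remain.
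\end{enumerate}
Let $z=|Y|/(8h)$. The new value of $z$ is at most $\max(1,8hz/\kappa)$ in the first case, and at most $\max(1,8hz/(\kappa g^2))$ in the second. The first case occurs at most $2\bar d/\kappa\le(r-1)/2$ times, and $8h/(\kappa g)\le1/q$. Hence, after $r-1$ rounds,
$$|Y|\le\max(8h,nq^{1-r})\le32m.$$
The last round uses Lemma~\ref{last}. Since $\kappa=\Theta(\ell+d/r)$ and $g=O(1+m/\kappa)$, the total number of tests is $O(r\ell\log q+d\log(2+rm/d))$.\qed
\end{proof}

\subsection{Spread Covers}
We now prepare the adversary for (8). Entropy and mutual information are denoted by $\HH$ and $\II$, and are applied only to variables with finitely many values. The \emph{members} of a multiset are counted with multiplicity.

Following Talagrand~\cite{T}, call a random multiset $J$ of items \emph{$\gamma$-spread} if $\Pr[Z\subseteq J]\le\gamma^{|Z|}$ for every multiset $Z$. We use these immediate facts.
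\begin{itemize}
\item Sub-multisets and mixtures of $\gamma$-spread multisets are $\gamma$-spread.
\item If $J$ is $\gamma$-spread, and $J'$ is $\gamma'$-spread given each value of $J$, then $J+J'$ is $(\gamma+\gamma')$-spread.
\item Conditioning on an event of probability at least $1/2$ at most doubles $\gamma$.
\item If $\gamma\le1/2$, every item has expected multiplicity at most $2\gamma$.
\end{itemize}
The next lemma is a form of the density-restoring partition of~\cite{GPW}.

\begin{lemma}\label{restore}
Let $J$ be $\gamma$-spread, let $Y$ be a random variable, and let $\lambda>0$. There is $Z\subseteq J$, determined by $(J,Y)$, such that $J-Z$ is $2^\lambda\gamma$-spread given each value of $Y$, and $\lambda\E|Z|\le\II(Z;Y)+2$.
\end{lemma}
\begin{proof}
Put $\beta=2^\lambda\gamma$ and condition on $Y=y$. Let $\Omega_1$ be the sure event. Choose a maximal multiset $Z_i$ with $\Pr[Z_i\subseteq J\mid\Omega_i]\ge\beta^{|Z_i|}$. Set $Z=Z_i$ on the part of $\Omega_i$ where $Z_i\subseteq J$, let $\Omega_{i+1}$ be the rest, and repeat until nothing is left. By maximality, $J-Z$ is $\beta$-spread on each part.

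With $p_i=\Pr[\Omega_i]$, the $i$th part has probability $p_i-p_{i+1}\ge p_i\beta^{|Z_i|}$. Also $\sum_i(p_i-p_{i+1})\log(1/p_i)\le\int_0^1\log(1/p)\,dp<2$. Averaging over $y$ gives $\HH(Z|Y)\le\E|Z|\log(1/\beta)+2$. Since $Z$ is $\gamma$-spread, $\HH(Z)\ge\E|Z|\log(1/\gamma)$. Subtract the two bounds.\qed
\end{proof}

In Lemmas~\ref{replace}--\ref{round}, $\rho$ is a power of two, $T\ge4\ell$, and all tests belong to a fixed family of at most $2T$ tests. At most $t$ of them are \emph{new}, where $T/r\le t\le T$ and $k:=t/\rho\ge1$. We write $\Gamma$ for a factor $(2r)^{C\rho}$, where the absolute constant $C$ may increase from one occurrence to the next.

A \emph{cover} of a family $\cF$ in a set $A$ is a multiset of items of $A$, together with an assignment of some tests of $\cF$ to members that they contain. The \emph{load} of a member is the number of tests assigned to it, and must be at most $2\rho$. The unassigned tests are \emph{loose}. The \emph{cost} of the cover is
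$$7\cdot(\mbox{number of loose tests})+\sum_{\rm members}\Big(1+42\max\Big(0,\frac{\rm load}{\rho}-1\Big)\Big).$$
A random cover is $\gamma$-spread if its multiset is.

The following lemma replaces members by ones that remain spread when everything about the original members is revealed. The set $V(Z)$ specifies where the replacements of $Z$ may lie.

\begin{lemma}\label{replace}
Let a random variable $\omega$ determine:
\begin{itemize}
\item a $\gamma$-spread multiset $J$ with $\E|J|=O(T)$;
\item a multiset $Z_0\subseteq J$ whose members hold disjoint sets of tests, each member holding at most $\rho$ tests that contain it;
\item for each $Z\subseteq Z_0$, a set $V(Z)$ of items that contains the members of $Z$ and is monotone in $Z$.
\end{itemize}
Suppose that every $Z\subseteq Z_0$ determined by $\omega$ satisfies
\begin{equation}\label{leak}
\II(Z;V(Z))\le2\rho\E|Z|+\HH(Z|J)+k.
\end{equation}
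Then the tests held by $Z_0$ have a random cover in $V(Z_0)$ that is $\Gamma\gamma$-spread given each value of $\omega$, and whose overall expected cost is at most $14\E|Z_0|+O(k)$.
\end{lemma}
\begin{proof}
Take a complete binary tree of depth $\log\rho$. A node $v$ at depth $g$ has a multiset $Z_v$, determined by $\omega$, whose members hold at most $\rho2^{-g}$ tests each. The root has $Z_0$. Let $U_v$ be the set of tests held at $v$, and let $Y_v=(U_v,V(Z_v))$. Apply Lemma~\ref{restore} to $Z_v$ and $Y_v$ with $\lambda=C\rho\log2r$, and call the result $Z_v^*$. Both children of $v$ get the multiset $Z_v^*$, and each of its members divides its tests evenly between them.

We first bound the sizes. Since $\HH(Z_v^*|Z_v)\le\E|Z_v|$,
\begin{align*}
\lambda\E|Z_v^*|&\le\II(Z_v;Y_v)+\E|Z_v|+2\\
&\le\HH(U_v)+\HH(Z_v|J)+(2\rho+1)\E|Z_v|+k+2.
\end{align*}
A random part $U$ of a fixed multiset of size $w$ has $\HH(U)\le\E|U|\log(1/p)+2pw$ for $0<p\le1$. This is Gibbs' inequality for the weights $p^{|U|}/(1+p)^w$. Use it on both entropies with $p=4^{-g}/r$. As $(\rho2^{-g}+1)(2g+\log r)=O(\rho\log2r)$, we get
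$$\lambda\E|Z_v^*|\le O(\rho\log2r)\,\E|Z_v|+O(4^{-g}t+k).$$
Let $z_g$ be the sum of $\E|Z_v|$ over the nodes at depth $g$. For large $C$ it follows that $z_{g+1}\le z_g/2+O(2^{-g}k+2^gk/\rho)$. Hence $\sum_gz_g\le2\E|Z_0|+O(k)$.

We now construct the cover. Going down the tree, draw at each node $v$ a fresh sample $\omega_v$ from the law of $\omega$ conditioned on $Y_v=Y_v(\omega')$. Here $\omega'$ is the sample at the parent, or $\omega$ itself if $v$ is the root. Each $\omega_v$ has the same law as $\omega$. The node contributes the members $(Z_v-Z_v^*)(\omega_v)$, with the tests they hold. Given $\omega$ and all earlier draws, this contribution is $2^\lambda\gamma$-spread. There are fewer than $2\rho$ nodes, so the sum is $\Gamma\gamma$-spread given $\omega$.

The draw at $v$ preserves $V(Z_v)$, and passing to a child can only shrink this set. So all the members lie in the original $V(Z_0)$. The draw also preserves $U_v$, and each test of $U_v$ is either assigned at $v$ or held by $Z_v^*$. So the only loose tests are those held by $Z_v^*$ at the leaves, at most one per member. All loads are at most $\rho$, and the expected cost is at most $7\sum_gz_g$.\qed
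\end{proof}

\subsection{Answering One Round}
The adversary first covers enough new tests that almost every item lies in few of the others.

\begin{lemma}\label{degree}
For every $A\subseteq X$ and $\gamma>0$, there are $S\subseteq A$ with $|S|\le3k/\gamma$ and a family $\cH$ of new tests with the following properties. Every item of $A\setminus S$ lies in fewer than $\rho$ new tests outside $\cH$, and $\cH$ has a $\Gamma\gamma$-spread cover in $A\setminus S$ of expected cost $O(k)$.
\end{lemma}
\begin{proof}
Give the items of $A$ independent Poisson clocks of rate one. When the clock of an item rings and the item lies in at least $\rho$ unassigned new tests, add it to a multiset $M$ and assign $\rho$ of these tests to the new member. Always $|M|\le k$, and at time $u$ the multiset is $u$-spread. Let $S(u)$ be the set of items that still lie in at least $\rho$ unassigned new tests. It decreases with $u$, and $\int_0^\infty\E|S(u)|\,du\le k$. So some $u=2^i\gamma$ with $1\le i\le\rho$ has $u\E|S(u)|\le2k/\rho$.

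Let $\omega$ consist of the results of two independent runs up to time $u$, with multisets $M_1,M_2$ and sets $S_1,S_2$. Let $S=S_1\cap S_2$, and let $\cH$ consist of the tests assigned in either run. The first property holds.

In expectation, at most $u\E|S_2|\le2k/\rho$ members of $M_1$ lie in $S_2$. Leave their tests loose. Apply Lemma~\ref{replace} with $J=M_1$, with $Z_0$ the remaining members, and with $V(Z)=A\setminus S_2$. Independence gives $\II(Z;S_2)\le\HH(Z|M_1)$, so (\ref{leak}) holds. Do the same with the runs exchanged, and add the two covers, keeping one assignment for each test. By Markov's inequality, there is a value of $\omega$ for which $|S|$ and the conditional expected cost are both at most three times their means. Fix that value.\qed
\end{proof}

For the next two lemmas, fix such $S$ and $\cH$, and call the new tests outside $\cH$ \emph{light}. For a multiset $Z$ in $A\setminus S$, let $a(Z)$ be the set of light tests that it meets. For a set $W$ of light tests, let
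$$\cl(W)=\{x\in A\setminus S: a(x)\subseteq W\}.$$
These are the items that survive if the light tests outside $W$ are negative.

Let $P$ be a random set of light tests, and let $P'=P\cup a(Z)$. Given $P'$ and $Z$, there are at most $2^{\rho|Z|}$ possibilities for $P$. So $\HH(P|Z)\le\HH(P'|Z)+\rho\E|Z|$, that is,
\begin{equation}\label{wom}
\II(Z;P')\le\HH(P')-\HH(P)+\II(Z;P)+\rho\E|Z|.
\end{equation}
This way of charging information to the growth of entropy comes from the theory of write-once memories~\cite{WWZK}.

\begin{lemma}\label{hide}
Let $\cF$ contain no light test, and let $J$ be a $\gamma$-spread cover of $\cF$ in $A\setminus S$ of expected cost $c=O(T)$. There is a set $W$ of light tests, containing $a(J_0)$ for some value $J_0$ of $J$, such that $\cF\cup W$ has a $\Gamma\gamma$-spread cover in $\cl(W)$ of expected cost at most $c+O(k)$.
\end{lemma}
\begin{proof}
Let $\Phi(\beta)$ be the maximum of $\HH(a(M))-\rho\E|M|$ over the $\beta$-spread multisets $M$ in $A\setminus S$. Repeated members are useless, so the maximum exists by compactness. Since $0\le\Phi\le t$, some $\beta=2^i\gamma$ with $0\le i<\rho$ has $\Phi(2\beta)-\Phi(\beta)\le k$. Let $M_1,M_2$ be copies of a maximizer for $\beta$, independent of each other and of $J$. Then $\E|M_1|\le k$. Let $\omega$ consist of the cover $J$ and of $M_1,M_2$.

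Let $(J',M)$ be any of the pairs $(J,M_1)$, $(M_2,M_1)$, $(M_1,M_2)$. For $Z\subseteq J'$ determined by $\omega$, put $V(Z)=\cl(a(M+Z))$. The multiset $M+Z$ is $2\beta$-spread, so
$$\HH(a(M+Z))-\HH(a(M))\le\rho\E|Z|+k.$$
By independence, $\II(Z;a(M))\le\HH(Z|J')$. Thus (\ref{wom}) gives (\ref{leak}), and Lemma~\ref{replace} applies to each of $J$, $M_1$ and $M_2$.

Let $W=a(J+M_1+M_2)$, and assign each test of $W$ to a member that it contains. The loads in $J$ are temporarily at most $3\rho$, and its cost grows by at most $42k$. Lemma~\ref{restore} with $Y=W$ and $\lambda=\rho$ gives $Z^*\subseteq J$ with $\E|Z^*|\le3k$, such that $J-Z^*$ is $2^\rho\gamma$-spread given $W$.

Let $Z_0$ consist of $Z^*$ and all the other members of $J$ of load above $2\rho$. Split the tests of each member of $Z_0$ into three groups of size at most $\rho$, and replace $Z_0$ by three applications of Lemma~\ref{replace}. The replacements cost at most $42\E|Z_0|+O(k)$. Each removed member of load above $2\rho$ had cost more than $42$, so the net increase is $O(k)$. Replace $M_1$ and $M_2$ as well, at cost $O(k)$. All the replacements are drawn independently given $\omega$.

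The result covers $\cF\cup W$ in $\cl(W)$ and is $\Gamma\gamma$-spread given $W$. Fix a value of $W$ whose conditional expected cost is at most the average.\qed
\end{proof}

An old test that is often loose might have no item in $\cl(W)$. The next lemma protects such tests.

\begin{lemma}\label{protect}
Let $B_1,\ldots,B_w\subseteq A\setminus S$ be disjoint sets of size at least $s$, where $w\le2T$. There is an $O(rT/(\ell s))$-spread multiset $M$ in $A\setminus S$ such that, always, $|M|\le3w+2k$ and all but at most $\ell/(4r)$ of the sets satisfy
\begin{equation}\label{safe}
|B_i\cap\cl(a(M))|\ge2^{-4\rho}|B_i|.
\end{equation}
\end{lemma}
\begin{proof}
Treat the sets in order. Add independent uniform items of $B_i$ to $M$, at least one, until (\ref{safe}) holds or $\mu=\lceil8r(w+k)/\ell\rceil$ items have been drawn from $B_i$. A draw \emph{fails} if (\ref{safe}) is false after it. If $f$ draws fail, there are at most $w+f$ draws. The multiset $M$ is contained in $\mu$ independent transversals of the sets, so it is $(\mu/s)$-spread.

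Before a draw, condition on the sequence of successes and failures so far. This determines $i$. The next item $x$ is uniform in $B_i$ and independent of $P=a(M)$. Since $x\in B_i\cap\cl(P')$ for $P'=P\cup a(x)$, we have $\II(x;P')\ge4\rho\Pr[\mbox{failure}]$. By (\ref{wom}), the draw raises the conditional entropy of $a(M)$ by at least $4\rho\Pr[\mbox{failure}]-\rho$. Conditioning also on whether it fails costs at most $1\le\rho$ bits. The entropy never exceeds $t$, so
$$t\ge4\rho\E f-2\rho(w+\E f),$$
and $\E f\le w+k$. Now condition on $f\le2(w+k)$, which has probability at least $1/2$. At most $f/\mu\le\ell/(4r)$ sets violate (\ref{safe}) at the end.\qed
\end{proof}

Say that the adversary is in \emph{state $(\gamma,c)$} if its pending tests have a $\gamma$-spread cover in $A$, with no loose tests and with expected cost at most $c$.

\begin{lemma}\label{round}
There is an absolute constant $C\ge1$ with the following property. Suppose the adversary is in state $(\gamma,c)$, where $c\le T$ and $\gamma':=(2r)^{C\rho}\gamma T/\ell\le1$. It can answer the new tests, conceding fewer than $\ell/r$ items, and reach state $(\gamma',c+Ck)$. If at least $\ell$ old tests remain pending, then the new set $A$ has at least $T/\gamma'$ items.
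\end{lemma}
\begin{proof}
We choose $C$ last. The assumption $\gamma'\le1$ then makes the intermediate spread parameters at most $1/2$ and the block sizes at least $1$. So rounding a block size down loses only a constant factor.

We use one observation twice. If a $\beta$-spread cover in some set assigns each test of a family with probability at least $1/2$, then the family is $1/(8\rho\beta)$-expanding in that set. Indeed, each subfamily $\cU$ satisfies $|\cU|/2\le2\rho\cdot2\beta|N(\cU)|$. In particular, the pending tests $\cP$ have disjoint blocks in $A$ of size $s=\lfloor1/(8\rho\gamma)\rfloor$.

\smallskip\noindent\emph{Step 1: reduce the degrees.}
Apply Lemma~\ref{degree} with parameter $24rT/(\ell s)$. Then $|S|\le k\ell s/(8rT)\le\ell s/(8r)$, so at most $\ell/(4r)$ blocks have more than half of their items in $S$. Delete the members in $S$ from the cover of $\cP$. In expectation, at most $4\rho\gamma|S|\le k$ tests become loose.

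\smallskip\noindent\emph{Step 2: keep most old tests large.}
Apply Lemma~\ref{hide} to this cover. We get $W_1$ and a $\Gamma\gamma$-spread cover $J_1$ of $\cP\cup W_1$, of expected cost at most $c+O(k)$. Let $u$ be its expected number of loose tests. Call a test of $\cP$ \emph{weak} if it is loose with probability above $1/2$. There are at most $2u$ weak tests. The other tests of $\cP$ are $1/(\Gamma\gamma)$-expanding in $\cl(W_1)$.

\smallskip\noindent\emph{Step 3: protect the weak tests.}
Take the blocks of the weak tests, remove $S$ from them, and apply Lemma~\ref{protect} to those that keep at least half of their items. Add the resulting $M$, independently and with zero loads, to the cover of $\cH$. Apply Lemma~\ref{hide} again. We get $W_2$, which contains $a(M_0)$ for a value $M_0$ of $M$, and a cover $J_2$ of $\cH\cup W_2$ of expected cost at most $6u+O(k)$. The independent sum $J_1+J_2$ is $\gamma_2$-spread, where $\gamma_2=\Gamma\gamma T/\ell$.

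Put $A_2=\cl(W_1\cup W_2)$. Let $\cP_2$ consist of the tests of $\cP$ that are not weak, and of the weak tests that took part in this step and satisfy (\ref{safe}) for $M_0$. Then $|\cP\setminus\cP_2|\le\ell/(2r)$. As a union of two expanding families, $\cP_2$ is $s_2$-expanding in $A_2$ with $s_2=1/(\Gamma\gamma)$.

\smallskip\noindent\emph{Step 4: remove the small tests.}
Apply Lemma~\ref{prune} in $A_2$ to $\cP_2$ and the new tests, with
$$\theta=\min\Big(\frac{s_2\ell}{8rT},\ \frac1{8r\rho^2\gamma_2}\Big)\ge\frac{\ell}{\Gamma\gamma T}.$$
The set $S'=N(\cU)$ has size at most $2T\theta\le s_2\ell/(4r)$. Hence $\cU$ contains at most $\ell/(4r)$ tests of $\cP_2$. Concede one item of $A$ from each of these tests and from each test of $\cP\setminus\cP_2$. This is at most $3\ell/(4r)$ items. Replace $A$ by $A_2\setminus S'$ and answer the batch.

Every test that is now pending belongs to $\cP\cup\cH\cup W_1\cup W_2$, and these pending tests have disjoint blocks of size $\lfloor\theta\rfloor$ in the new $A$. Delete the members in $S'$ from $J_1+J_2$. In expectation, at most $4\rho\gamma_2|S'|\le k$ tests become loose. Drop repeated assignments and the tests that are not pending. Give each loose test a new member, drawn independently and uniformly from its block. The resulting cover is $(\gamma_2+1/\lfloor\theta\rfloor)$-spread.

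A test that was loose in $J_1$ now costs at most $1$ instead of $7$. This saves $6u$, which pays for the term $6u$ in the cost of $J_2$. So the expected cost is at most $c+O(k)$. Finally, if at least $\ell$ old tests remain pending, then $|\cP_2|\ge\ell$, and the new $A$ has at least $s_2\ell-|S'|\ge\ell/(\Gamma\gamma)$ items.\qed
\end{proof}

\subsection{The Lower Bound}
Together with Theorem~\ref{ad} and Corollary~\ref{cor}, the following theorem gives (8).

\begin{theorem}\label{knL}
Let $d\le m$. Any $r$-round algorithm that knows $d$ and detects $\ell$ defective items makes $\Omega(d\log(2m/d)/\log2r)$ tests.
\end{theorem}
\begin{proof}
Take $C$ from Lemma~\ref{round} and let $\epsilon=1/(20C)$. If $\epsilon d<r$, then
$$d\log(2m/d)\le d\log q=O(\log(n/\ell)),$$
and Theorem~\ref{ad} suffices. If $\log(m/d)$ is at most a large constant times $\log2r$, then Corollary~\ref{cor} suffices. In the remaining case, let $\rho$ be the largest power of two with
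$$40\rho(2r)^{C\rho}\le m/d.$$
Then $\rho\ge1/\epsilon$ and $\rho=\Omega(\log(2m/d)/\log2r)$. Put $T=\epsilon\rho d\ge d$, and suppose that the algorithm makes at most $T$ tests.

The adversary begins by declaring $2\ell$ disjoint sets of size $\lfloor n/(2\ell)\rfloor$ to be positive tests. Choosing a uniform item in each shows that it is in state $(4\ell/n,2\ell)$. In every round it applies Lemma~\ref{round}, with $t$ the larger of $T/r$ and the batch size. Here $k\ge\epsilon d/r\ge1$, and the values of $t$ sum to at most $2T$. So the expected cost never exceeds
$$2\ell+2CT/\rho\le3d/5,$$
and the spread parameter never exceeds
$$\frac{4\ell}n\Big(\frac{(2r)^{C\rho}T}{\ell}\Big)^r\le\frac{4\ell}n\Big(\frac q{40}\Big)^r\le\frac1{10}.$$
Thus the lemma applies in all $r$ rounds.

At the end $|F|<\ell$. So at least $\ell$ of the initial tests are still pending, and $|A|\ge10T>d$. Let $x$ be an output item outside $F$, and let $J$ be the final random cover. By Markov's inequality $\Pr[|J|>3d/4]\le4/5$, and $\Pr[x\in J]\le1/10$. Hence for some value of $J$, the set $J\cup F$ has at most $d$ items and avoids $x$. It is consistent with all the answers, contrary to Lemma~\ref{pad}.\qed
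\end{proof}

\begin{thebibliography}{11}
\bibitem{ADL} Ahlswede, R., Deppe, C., Lebedev, V.S.: Finding one of $D$ defective elements in some group testing models. Probl. Inf. Transm. 48(2), 173--181 (2012)
\bibitem{ACK} Assadi, S., Chakrabarty, D., Khanna, S.: Graph connectivity and single element recovery via linear and OR queries. arXiv:2007.06098 (2020)
\bibitem{B} Bshouty, N.H.: A tight scale-locality bound for partial detection in non-adaptive group testing. arXiv:2608.11858 (2026)
\bibitem{BH} Bshouty, N.H., Haddad-Zaknoon, C.A.: On detecting some defective items in group testing. arXiv:2307.04822 (2023)
\bibitem{DGV} De Bonis, A., Gasieniec, L., Vaccaro, U.: Optimal two-stage algorithms for group testing problems. SIAM J. Comput. 34(5), 1253--1270 (2005)
\bibitem{GV} Gerbner, D., Vizer, M.: Rounds in a combinatorial search problem. Discrete Appl. Math. 276, 60--68 (2020). Cited as in arXiv:1611.10133
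\bibitem{GPW} G\"o\"os, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: FOCS (2017)
\bibitem{K} Katona, G.O.H.: Finding at least one excellent element in two rounds. J. Statist. Plann. Inference 141(8), 2946--2952 (2011)
\bibitem{NK} Nagananda, K.G., Kim, J.S.: Statistical two-round search for one excellent element. arXiv:2605.15612 (2026)
\bibitem{T} Talagrand, M.: Are many small sets explicitly small? In: STOC (2010)
\bibitem{WWZK} Wolf, J.K., Wyner, A.D., Ziv, J., K\"orner, J.: Coding for a write-once memory. AT\&T Bell Lab. Tech. J. 63(6), 1089--1112 (1984)
\end{thebibliography}
\end{document}
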